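# Long memory from a reservoir of timescales in random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-lived correlations in neural activity are often attributed to a critical point. We prove that heterogeneous self-couplings produce them without tuning. We study the dynamic mean-field equations of a noiseless random network, and any stationary solution whose autocorrelation is nonnegative and tends to zero. For self-coupling distributions with finite moments, some monostable units and a regular tail no lighter than Gaussian, we determine how the autocorrelation decays. Gaussian self-couplings give a power law. Lognormal self-couplings give a decay slower than any power, for which we find the exact asymptotics. The recurrent loop amplifies this memory but is never marginal. We prove that such solutions exist at every gain above one when the self-couplings are sufficiently weak or sufficiently rare.

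## I. Introduction

Slowly decaying correlations occur in many physical and biological systems. In disordered conductors and glasses they are explained by activated processes with a spread of barrier heights [1,2]. In the brain, ongoing activity shows power-law correlations [3], and neurons of one circuit have timescales that differ by orders of magnitude [4,5].

Stern, Istrate and Mazzucato [6] proposed a circuit mechanism for this diversity. They took a random network [7] of self-coupled units [8] and let the self-coupling vary between units. In simulations, a lognormal distribution produced a reservoir of timescales. Their analytical theory treats a slow probe in a field generated by fast units, using an approximation designed for exponentially correlated noise.

A reservoir is not a collection of probes, however. Its slow units generate part of the field that drives them. Their output polarizes the fast units, which return it to the network. This loop could change the switching times, or push the network to a marginal state with its own decay law. The memory of the network is thus an open question even if the probe problem is regarded as solved.

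Here we answer it within mean-field theory. For the distributions specified below, we consider any stationary state with a nonnegative, decaying autocorrelation, and assume no decay rate. We show that the loop gain is strictly below one and that the tail of the self-coupling distribution fixes the decay. We also construct such states for weak or rare self-couplings, so arbitrarily weak Gaussian heterogeneity supports power-law memory.

## II. Chaotic states with heterogeneous self-couplings

The network of [6] is
$$\dot x_i=-x_i+s_i\phi(x_i)+g\sum_{j=1}^NJ_{ij}\phi(x_j),\qquad \phi=\tanh .$$
The $J_{ij}$ are independent centered Gaussians of variance $1/N$, and the $s_i$ have distribution $P$. Our starting point is the system of mean-field equations given in [6]:
$$\dot x_s=-x_s+s\phi(x_s)+\eta,\qquad \langle\eta(0)\eta(t)\rangle=g^2C(t),\tag{1}$$
$$C(t)=\int C_s(t)\,dP(s),\qquad C_s(t)=\langle\phi(x_s(0))\phi(x_s(t))\rangle,\tag{2}$$
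where $\eta$ is a centered Gaussian field.

**Definition.** A *chaotic state* is a solution of (1)–(2) in which every pair $(x_s,\eta)$ is stationary, $C$ is continuous and nonnegative, $C(0)>0$, and $C(t)\to0$.

The name follows mean-field usage; we make no claim about Lyapunov exponents of the network. Nonnegativity is natural because the map from input to output covariance preserves it (Proposition 4).

Let $u$ be the stationary solution of $\dot u=-u+\eta$. Put
$$\sigma^2=\langle u^2\rangle=g^2\int_0^\infty e^{-t}C(t)\,dt,\qquad \ell(t)=\sigma\sqrt{2\log t}.$$
The timescale $\tau(s)$ is the first time at which $C_s$ falls to $C_s(0)/2$. The static susceptibility $\chi_s$ is the mean response of $\phi(x_s)$ to a small constant input, constructed in Proposition 2. The loop gain is
$$\Lambda=g^2\int\chi_s^2\,dP(s).$$

Write $\bar P(s)=P([s,\infty))$ and $\Phi=-\log\bar P$. We use two assumptions.

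- **(H0)** $P$ has finite moments of all orders, and $P((-1,1))>0$.
- **(H1)** $\Phi$ is finite, regularly varying at infinity, and $O(s^2)$.

Gaussian, exponential and lognormal distributions satisfy both.

## III. The memory of the reservoir

**Theorem 1.** *Assume (H0) and (H1), and let $g>0$. Every chaotic state has the following properties.*

*(a) $\Lambda<1$.*

*(b) $\log C(t)\sim\log\bar P(\ell(t))$ as $t\to\infty$.*

*(c) If also $\bar P(s+\sqrt s)\sim\bar P(s)$, then*
$$C(t)\sim\frac{\bar P\big(\sigma\sqrt{2\log t}\big)}{1-\Lambda}.$$

*(d) $\log\tau(s)=s^2/2\sigma^2+O(s^{3/2})$ as $s\to+\infty$.*

*If (H1) is replaced by $\Phi(s)/s^2\to\infty$, which includes bounded self-couplings, then (a) holds and $C$ decays faster than every power of $t$.*

For Gaussian self-couplings of variance $v$, part (b) gives
$$C(t)=t^{-\sigma^2/v+o(1)}.$$
For lognormal self-couplings, with $\log s$ of variance $v$, part (c) applies and $\log C(t)\sim-(\log\log t)^2/8v$. In (c), the numerator counts the units that are still trapped at time $t$. The denominator sums the repeated passages of their output through the other units.

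**Theorem 2.** *Let $g>1$ and let $Q$ satisfy (H0) and (H1). Let $P_\epsilon$ be either the law of $\epsilon s$ with $s\sim Q$, or the mixture $(1-\epsilon)\delta_0+\epsilon Q$. For all sufficiently small $\epsilon>0$ there is a chaotic state with $P=P_\epsilon$.*

Theorem 1 applies to these states. Since $\sigma^2\le g^2$, rare Gaussian self-couplings with $v>g^2$ give a power law that is not integrable.

Section IV states four single-unit estimates, which are proved in Appendices A–D. Section V deduces Theorem 1. Appendix E proves Theorem 2.

## IV. One unit in a field with long memory

In this section $\eta$ need not be self-consistent. Its covariance $r$ ranges over a class $\mathcal R$ defined by a bound on the Lipschitz constant, a positive lower bound on $r(0)$, and
$$0\le r(t)\le w(|t|),$$
where $w$ is bounded and decreases to zero. The class is compact in the uniform norm, and all estimates are uniform over it.

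Constants $c,K>0$ may change between lines. They may depend on $\mathcal R$ and on fixed parameters such as the exponent $m$ below. We write $K_s$ for $K(1+|s|)^K$ and $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Slow modes.** Let $\gamma_T$ be the density with Fourier transform $e^{-T^2\omega^2}$, and $\mu$ the spectral measure of $r$. Define
$$V(T)=\int\gamma_Tr,\qquad W_T=\frac{\int\gamma_T\eta}{V(T)},\qquad \psi_T(t)=\langle\eta(t)W_T\rangle .$$
The function $V$ decreases to zero. Because $r\ge0$, the function $TV(T)$ increases, so $V(T)\ge c/T$ for $T\ge1$. Differentiating $TV(T)$ gives $\int\omega^2e^{-T^2\omega^2}d\mu\le V(T)/2T^2$. Hence
$$\psi_T>0,\qquad 1-\frac{t^2}{4T^2}\le\psi_T(t)\le1,\qquad \|W_T\|^2\le\frac1{V(T)}.\tag{3}$$

**Solutions.** For an input $\zeta$, put $u[\zeta](t)=\int_0^\infty e^{-a}\zeta(t-a)\,da$. For $|\xi|\le|s|$, let $x^{a,\xi}(t;\zeta)$ solve the unit equation from the value $u[\zeta](a)+\xi$ at time $a$. It increases with $\xi$ and $\zeta$, and stays within $|s|$ of $u[\zeta]$.

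Write $x^{a,\pm}$ for $\xi=\pm|s|$, and $X^\pm$ for their monotone limits as $a\to-\infty$. The input is $\eta$ when none is shown. Set
$$p_s(L)=\langle x^{-L,+}(0)-x^{-L,-}(0)\rangle,\qquad F_s^L=\phi(x^{-L,0}(0)),\qquad M_s(h)=\langle\phi(X^+(0;\eta+h))\rangle .$$

Let $k_s^L(a)\ge0$ be the mean derivative of $F^L_s$ with respect to $\eta(-a)$, and let $\chi_s^L=\int_0^\infty k_s^L$. For $a\ge L$ we have $k_s^L(a)=e^{L-a}k_s^L(L)$. Gaussian integration by parts and (3) then give, for $L\ge1$,
$$\int a^2k_s^L\le5L^2\chi_s^L,\qquad (1-2L^2/T^2)\,\chi_s^L\le\langle F_s^LW_T\rangle\le\chi_s^L.\tag{4}$$

Finally, for $s\ge1$ put
$$d(s)=\sqrt s+s\,w(e^s)^{1/4}=o(s),\qquad L_s=\exp\frac{(s+d(s))^2}{2\sigma^2},$$
and put $L_s=1$ for $s<1$.

**Proposition 1 (forgetting).** *Almost surely $X^+=X^-=:X$, and this is the only stationary solution. For every $m$ and all $L\ge L_s$, we have $p_s(L)\le K_sV(L)^m$.*

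We write $F_s(t)=\phi(X(t))$. Note that $\|F_s(0)-F_s^L\|^2\le2p_s(L)$.

**Proposition 2 (response).** *The limit $\chi_s=\lim_{L\to\infty}\chi_s^L$ exists, and $\chi_s\le K_s$. For every $m$ and all $L\ge L_s$, we have $|\chi_s^L-\chi_s|\le K_sV(L)^m$.*

The polynomial bound matters: a unit integrates its input over a time of order $e^{s^2/2\sigma^2}$, yet its susceptibility does not grow on that scale.

**Proposition 3 (trapping).** *As $t\to\infty$, $C_s(t')\to1$ uniformly over $0\le t'\le t$ and $s\ge\ell(t)+\sqrt{\ell(t)}$.*

**Proposition 4 (transmission).** *We always have $C_s\ge0$. Fix $0<\delta\le1/2$ and $m\ge10$. Suppose that $\kappa=\kappa(t)\to0$ and*
$$\kappa\ge\sup_{t'\ge(1-\delta)t}r(t')+2V(\delta t/2)^m .$$
*Let $\kappa_-=\inf_{|t'-t|\le\delta t}r(t')$. As $t\to\infty$, uniformly for bounded $s$,*
$$\chi_s^2\kappa_--o(\kappa)\le C_s(t)\le\chi_s^2\kappa+o(\kappa).\tag{5}$$
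*Moreover, for large $t$ and every $s$ with $L_s\le\delta t/2$,*
$$C_s(t)\le K_s\,\kappa\,V(L_s)^{-1/2}.\tag{6}$$

## V. Closing the recurrent loop

We now prove Theorem 1. A stationary solution obeys $|x_s-u|\le|s|$, so $\langle|\dot x_s|\rangle\le2g+2|s|$ and $C$ is Lipschitz. Section IV therefore applies with $r=g^2C$.

Under (H1), the index of variation of $\Phi$ is at most 2. Choose a smooth $\tilde\Phi\sim\Phi$ for which $s\tilde\Phi'/\tilde\Phi$ tends to this index [9, Thm. 1.8.2]. Put $B(t)=e^{-\tilde\Phi(\ell(t))}$. In the light-tailed case, put $B(t)=t^{-M}$ with $M\ge1$ arbitrary. In both cases, for fixed $0<\beta\le1$ and large $t$,
$$\Big|\frac{d\log B}{d\log t}\Big|\le K_B,\qquad B(t^\beta)\le B(t)^{\beta-o(1)},\qquad P(L_s>ct)\le B(t)^{1-o(1)}.\tag{7}$$

**Lemma 1.** *Let $E\ge0$ be bounded and tend to zero. Let $0<\beta<1$, $0<\theta\le1$, and $\lambda'=\lambda(1-\delta)^{-K_B}<1$. Suppose that for every $m$ and all large $t$,*
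$$E(t)\le\lambda E((1-\delta)t)+E(t^\beta)^m+B(t)^\theta .$$
*Then $E=O(B^\theta)$.*

*Proof.* Take $m=1+2/\beta$. Choose $t_0$ so large that, beyond $t_0^\beta$, both $E$ and $B^{\theta/2}$ are at most $(1-\lambda')/2$ and $B(t^\beta)\le B(t)^{\beta/2}$. Choose $0<c\le\theta/2$ with $E\le B^c$ on $[t_0^\beta,t_0]$.

If this bound holds at the earlier times, the three terms on the right are at most $\lambda'$, $(1-\lambda')/2$ and $(1-\lambda')/2$ times $B(t)^c$. So it holds for all $t\ge t_0$. With a larger $m$ we now have $E(t^\beta)^m\le B(t)^\theta$. The same induction then gives $E\le KB^\theta$. ∎

### The loop is not marginal

Let $\bar F_s=\int\gamma_{T/\sqrt2}(t)F_s(t)\,dt$, and let $\Pi$ be the orthogonal projection onto linear functionals of $\eta$. Self-consistency reads
$$V(T)=g^2\int\|\Pi\bar F_s\|^2dP+\mathcal N(T),\qquad \mathcal N(T)=g^2\int\|(1-\Pi)\bar F_s\|^2dP.\tag{8}$$
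Put $H(T)=\max(B(T),1/T)$. We first show that, for some integer $n\ge3$,
$$\mathcal N(T)\ge cV(T)^n,\qquad \mathcal N(T)\ge H(T)^{1+o(1)}.\tag{9}$$

*Monostable units.* For $|s|<1$, the equation $x=u+s\,u[\phi(x)]$ is a contraction. It remains one under complex constant shifts of the input in a small strip. Hence $M_s$ is real analytic. It is also odd, bounded and nonconstant, so $M_s^{(n)}(0)\ne0$ for some $n\ge3$.

Differentiating the contraction shows that the $n$th derivative of $F_s(0)$ with respect to $\eta$ has a kernel dominated by a deterministic integrable function. Let $g_n$ be the Fourier transform of its mean. It is continuous and $g_n(0)=M_s^{(n)}(0)$. By Stroock's formula [10], the $n$th Wiener chaos contributes
$$\frac1{n!}\int e^{-T^2(\omega_1+\dots+\omega_n)^2}|g_n|^2\,d\mu^{\otimes n}$$
to $\|\bar F_s\|^2$.

On a set of $s$ of positive measure we may fix $n,c,D$ such that $|g_n|^2\ge c\prod_j(1-D|\omega_j|)_+$. Thus $\mathcal N\ge c\int\gamma_T\tilde r^{\,n}$, where $\tilde r\ge0$ is the convolution of $r$ with a Fejér kernel. This is at least $c/T$, since $\tilde r(0)>0$. It is also at least $cV(T)^n$, by Jensen's inequality and (3).

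*Trapped units.* By Proposition 3, $\|\bar F_s\|^2\to1$ uniformly for $s$ above a threshold of the form $(1+o(1))\ell(T)$. Since $|\bar F_s|\le1$, we have $\|\Pi\bar F_s\|\le\langle|Z|\rangle=\sqrt{2/\pi}$, with $Z$ standard Gaussian. Under (H1) this gives $\mathcal N\ge B^{1+o(1)}$. In the light-tailed case $H=1/T$, so this step is not needed. This proves (9).

*The linear part.* Let $\beta=1/4n$ and $L=\max(L_s,T^\beta)$. If $F_s$ is replaced by $F_s^L$, then $\|\Pi\bar F_s\|^2$ becomes
$$V(T)\iint k_s^L(a)k_s^L(a')\psi_T(a-a')\,da\,da'\ \ge\ V(T)(\chi_s^L)^2(1-3L^2/T^2).$$
Propositions 1 and 2 therefore give, for every $m$,
$$\chi_s^2V(T)-\|\Pi\bar F_s\|^2\le K_s\big[V(T^\beta)^m+V(T)\min(1,L/T)\big].$$

We integrate $K_s\min(1,L/T)$ over $s$. The units with $L_s\le T^\beta$ contribute at most $KT^{\beta-1}$. Group the others according to $T^{j\beta}<L_s\le T^{(j+1)\beta}$, the last group containing all $L_s>T^{1-\beta}$. By (7), (H0) and Hölder's inequality, group $j$ contributes at most
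$$T^{(j+1)\beta-1}B^{j\beta-o(1)}\le H^{1-\beta-o(1)}.$$

Suppose now that $\Lambda\ge1$. Then (8) yields
$$\mathcal N(T)\le K\big[V(T^\beta)^m+V(T)H^{1-2\beta}\big].\tag{10}$$
By (7), $H\le B^c$. So (9), (10) and Lemma 1 with $\lambda=0$ give $V=O(B^\theta)$ for some $\theta>0$. For large $m$ it follows that $V(T^\beta)^m\le H^2$. Divide (10) by $\mathcal N$ and use both bounds in (9):
$$1\le K\big[H^{1-o(1)}+H^{1/n-2\beta-o(1)}\big]\longrightarrow0 .$$
This contradiction proves (a).

### The decay law

Under (H1), Proposition 3 gives
$$\inf_{[0,t]}C\ge\tfrac12\bar P\big(\ell(t)+\sqrt{\ell(t)}\big)=B(t)^{1+o(1)},\qquad V(L_s)\ge\bar P(s)^{1+o(1)}.\tag{11}$$
The function $\bar P^{-\alpha}$ is $P$-integrable for every $\alpha<1$. Hence $K_sV(L_s)^{-1/2}$ is integrable. In the light-tailed case the same follows from $V(L_s)\ge c/L_s$.

Let $E(t)=\sup_{t'\ge t}C(t')$. We integrate (5), using (6) for domination, and then take the supremum over later times:
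$$E(t)\le(\Lambda+o(1))E((1-\delta)t)+KV(\delta t/2)^m+P(L_s>\delta t/2).\tag{12}$$
Also $V(\delta t/2)\le K(E(t^{1/3})+t^{-1/2})$. Fix $\lambda\in(\Lambda,1)$ and take $\delta$ small. Lemma 1 gives $E=O(B^\theta)$ for every $\theta<1$. Together with (11), this proves (b). It also proves the light-tailed statement.

By (b) and (H0), $C$ decays faster than every power of $1/\log t$. We may therefore take $w(t)=K/\log^2(2+t)$, so that $d(s)=O(\sqrt s)$.

For (c), put $B_0(t)=\bar P(\ell(t))$. The extra assumption gives $\bar P(\ell+O(\sqrt\ell))\sim B_0$, and in particular $B_0(2t)\sim B_0(t)$. With $\delta=1/2$ and $m$ large, (12) becomes
$$E(t)\le(\Lambda+o(1))E(t/2)+(1+o(1))B_0(t).$$
So $E/B_0$ is bounded, with upper limit at most $1/(1-\Lambda)$.

We can now take $\kappa=O(B_0)$. Use the lower bound in (5) for bounded $s$, Proposition 3 for trapped units, and $C_s\ge0$ for the rest:
$$C(t)\ge(\Lambda-o(1))\inf_{[t/2,\,3t/2]}C+(1-o(1))B_0(t).$$
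The lower limit of $C/B_0$ is thus at least $1/(1-\Lambda)$, which proves (c).

The lower bound in (d) is Proposition 3. For the upper bound, take $t=4L_s$ and $\delta=1/2$. By (b) we may take $\kappa\le\bar P(s)^{1-o(1)}$. Then (6) and (11) give $C_s(t)\le K_s\bar P(s)^{1/2-o(1)}\to0$, while $C_s(0)\to1$. ∎

## VI. Discussion

The closest earlier work is [6]. Using the unified colored noise approximation [11], it estimated the logarithm of a probe's switching time as $(\tau_1+1)s^2/2D$ to leading order. Here $\tau_1$ is the correlation time of the field and $D$ the integral of its covariance. For exponential correlations $\sigma^2=D/(1+\tau_1)$, so Theorem 1(d) agrees with that estimate. In a lognormal reservoir, however, $D$ is infinite, and $\sigma^2$ is the quantity that sets the timescales.

Zenari et al. [12] derive heterogeneous effective self-couplings from degree heterogeneity and reciprocity. Barbier-Chebbah et al. [13] give an approximate theory of escape under a prescribed long-memory noise. In the present problem the memory of the noise is itself unknown.

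Obtaining slow decay by superposing activated processes is an old idea [1,2], and it has been applied to brain networks through Griffiths phases [14]. What Theorem 1 adds is control of the recurrent feedback: the loop preserves the logarithmic decay law, and under the assumption in (c) it only multiplies the tail by $1/(1-\Lambda)$.

Three ideas in the proofs have precedents. Sprinkled comparison is standard in Gaussian percolation; see Muirhead [15]. The disjoint translates in Appendix C are inspired by Nazarov's bound on Gaussian perimeter [16]. Synchronization of order-preserving systems is studied in [17].

Our results concern stationary solutions of the mean-field equations. We do not prove that they are unique, or that the dynamics from a given initial condition converges to them. Theorem 1 has no smallness assumption, but we prove existence only for weak or rare self-couplings. Extending Theorem 2 to the whole chaotic region of [6] remains open.

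## Appendix A: Gaussian estimates

We use the following standard facts [18].

- A stationary Gaussian field with $r\to0$ is ergodic.
- The mean suprema of $|\eta|$ and $|u|$ on a unit interval are at most $K$.
- If $W$ is a linear functional and $\psi(t)=\langle\eta(t)W\rangle$, then $\langle F(\eta+\psi)\rangle=\langle F(\eta)e^{W-\|W\|^2/2}\rangle$. We write $\|\psi\|_*=\|W\|$. If $\|\psi\|_*\le1$, this shift changes $\langle F\rangle$ by at most $2\|F\|\,\|\psi\|_*$.
- A functional that is 1-Lipschitz for $\|\cdot\|_*$ deviates from its mean by $a$ with probability at most $2e^{-a^2/2}$. This includes Borell's inequality for suprema.

**Comparison** [19]. Let $\xi_1,\dots,\xi_n$ be jointly Gaussian centered blocks with fixed individual laws. Let $\Xi_i\ge0$ be bounded functions, all increasing or all decreasing. Then $\langle\prod\Xi_i(\xi_i)\rangle$ is nondecreasing in the covariances between blocks. For $n=2$ the $\Xi_i$ need not be nonnegative. In particular, increasing functionals of $\eta$ are positively correlated. Blocks containing continuous paths are covered by discretization.

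**Sprinkling.** Suppose the blocks have the same law and all covariances between blocks are at most $\kappa$. If $\Xi$ is increasing with values in $[0,1]$, then for $h>0$,
$$\Big\langle\prod_i\Xi(\xi_i)\Big\rangle\le\langle\Xi(\xi_1+2h)\rangle^n+(n+1)e^{-h^2/2\kappa}.\tag{A1}$$
For decreasing $\Xi$, replace $2h$ by $-2h$. To prove this, compare $(\xi_i+h+\sqrt\kappa Z_i)_i$ with $(\xi_i'+h+\sqrt\kappa Z_0)_i$. Here the $\xi'_i$ are independent copies and the $Z_i$ are independent standard Gaussians. Then discard the events $\sqrt\kappa Z_i<-h$ for $i\ge1$, and $\sqrt\kappa Z_0>h$.

**Time averages.** Let $1\le R\le L$, and let $\Xi$ be 1-Lipschitz for the seminorm $\sup_{[0,R]}(|\zeta|+|u[\zeta]|)$. Let $\bar\Xi$ be the average of $\lfloor L/R\rfloor$ consecutive translates of $\Xi$ inside $[-L,0]$. Then
$$\Pr(|\bar\Xi-\langle\Xi\rangle|\ge a)\le2\exp\big(-ca^2/\sqrt{RV(L)}\big).\tag{A2}$$
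Indeed, let $\|\psi\|_*\le1$. Then $\int_{-L}^0\psi^2\le\int_{-L}^Lr\le KLV(L)$. The function $\psi$ is bounded and Hölder continuous of order $1/2$, so $\sup_I\psi^4\le K\int_I\psi^2$ whenever $|I|\ge1$. The same holds for $u[\psi]$, which is an average of translates of $\psi$. By Hölder's inequality, $\bar\Xi$ has Lipschitz constant at most $K(RV(L))^{1/4}$ for $\|\cdot\|_*$.

## Appendix B: Forgetting and trapping

Put $f(x)=-x+s\phi(x)$. For $s\le0$ we have $f'\le-1$, so $p_s(L)\le2|s|e^{-L}$ and Proposition 1 follows. Assume $s>0$.

**Uniqueness.** Choose $\lambda$ with $\lambda u[\psi_1](0)\ge2s$. Then $X^-(t;\eta+\lambda\psi_1)\ge X^+(t;\eta)$ at $t=0$, and hence for all $t\ge0$. The laws of $\eta$ and $\eta+\lambda\psi_1$ are equivalent. Time averaging therefore gives $\langle X^-\rangle\ge\langle X^+\rangle$, so $X^-=X^+$. Every stationary solution lies between them.

**Negative exponent of the driven unit.** Let $G(t)=\exp\int_t^0f'(X)$. For $h>0$, the value $X^+(0;\eta+h\psi_T)$ is at least that of the solution with this input started from $X(-T;\eta)$ at time $-T$. Fatou's lemma and the shift formula give
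$$\tfrac34\int_{-T}^0\langle G(t)\rangle\,dt\le\langle X(0)W_T\rangle\le K_s\sqrt T .$$
If $\langle f'(X)\rangle\ge0$, Jensen's inequality gives $\langle G\rangle\ge1$, which is impossible for large $T$. Thus
$$\langle f'(X)\rangle<0,\quad\text{that is,}\quad\langle\phi'(X)\rangle<1/s.\tag{B1}$$

**Bounded $s$.** Let $\Xi_R=\sup_{|\xi|\le s}\int_0^Rf'(x^{0,\xi})\,dt$. Since $|f''|\le s$,
$$\langle\Xi_R\rangle\le R\langle f'(X)\rangle+s\int_0^Rp_s(t)\,dt .$$
This is negative for large $R$, by (B1) and $p_s\to0$.

The mean $\langle\Xi_R\rangle$ is continuous in $(s,r)$. By compactness, finitely many values of $R$ cover $[0,s_0]\times\mathcal R$, with $\langle\Xi_R\rangle\le-c$. Gronwall's inequality shows that $\Xi_R$ is Lipschitz in the sense of (A2).

The distance between two solutions at time 0 is at most $2s$ times the exponential of the sum of consecutive translates of $\Xi_R$ ending at 0. So (A2) gives
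$$p_s(L)\le Ke^{-cL}+Ke^{-c/\sqrt{V(L)}}\le KV(L)^m .$$

**Two deterministic facts.** For large $s$ we have $f'\ge1$ on $[-1,1]$, $f'\le-1/2$ for $|x|\ge s/10$, and $f'\ge-1$ everywhere. We say that a solution is *up* on an interval if $x\ge s/10$ throughout, and *down* if $x\le-s/10$ throughout.

*(F1)* Suppose $x(t_0)\ge1$ and the input stays above $-s/2$. Then $x$ stays at least 1 and is up from time $t_0+1$. This follows from $\dot x\ge-x+s/4$. The mirror statement also holds.

*(F2)* Let $x,x'$ have inputs $\zeta$ and $\zeta'\ge\zeta+h$ on $[a,a+R]$, where $R\ge2$ and $h\ge3se^{-R/2}$. Assume $x'(a)\ge x(a)-3s$. If $x'$ is up or $x$ is down on this interval, then $x'(a+R)\ge x(a+R)$.

To see (F2), suppose it fails. Then $D=x-x'$ is positive throughout, and both solutions lie in the same well. Hence $\dot D\le-D/2-h$, which forces $D(a+R)<0$.

**Large $s$.** Write $q=V(L)$ and $d=d(s)$. For an integer $R$, define
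$$A=\{u(0)\ge s+2,\ \eta\ge1-s/2\text{ on }[0,R+1]\},$$
$$A'=\{u(0)\ge s+d/2,\ \eta\ge-s/4\text{ on }[0,R+1]\}.$$
Let $\pi$ be the probability that no integer translate of $A$ occurs inside $[-L,0]$, and put $h=3se^{-R/2}$.

If a translate occurs, (F1) and (F2) give $x^{-L,-}(0;\eta+2h\psi_L)\ge x^{-L,+}(0;\eta)$. The shift formula then yields
$$p_s(L)\le K_s(hq^{-1/2}+\pi),\tag{B2}$$
provided $2hq^{-1/2}\le1$, as it is in both cases below. By positive correlation,
$$\Pr(A')\ge\Pr(u(0)\ge s+d/2)\,(1-e^{-cs^2})^{R+1}.$$
Fix $K_1$ such that $\Pr(u(0)\ge2s)\ge e^{-K_1s^2/100}$.

*Case $q\ge e^{-K_1s^2}$.* Take $R=\lceil s^3\rceil$. Place $n\ge cL_se^{-s}$ translates inside $[-L_s,0]$, spaced by $\lceil3e^s\rceil$. Then $n\Pr(A')\ge s^3$.

The covariances between the blocks defining these translates are at most $\kappa=w(e^s)+Ke^{-e^s}$. The choice of $d$ ensures that $d^2/(\kappa s^2)\to\infty$. Apply (A1) to the indicator of the complement of $A$, with total shift $d/4$. For every fixed $m'$ and large $s$,
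$$\Pr(\text{no translate of }A\text{ in }[-L_s,0])\le e^{-s^3}+(n+1)e^{-d^2/128\kappa}\le e^{-m's^2}.\tag{B3}$$
Thus (B2) is at most $K_sq^m$.

*Case $q<e^{-K_1s^2}$.* Take $R=\lceil(2m+1)\log(1/q)\rceil$. For large $s$ we have $\Pr(A')\ge q^{1/50}$. Apply (A2) to a 1-Lipschitz function between $1_{A'}$ and $1_A$. It gives
$$\pi\le2\exp\big(-cq^{1/25}/\sqrt{Rq}\big)\le q^m .$$
Again (B2) is at most $K_sq^m$. This proves Proposition 1. ∎

**Proof of Proposition 3.** By (B1), $\Pr(|X(-s)|<1)\le K/s$. With probability tending to one, $|\eta|\le s/2$ on $[-s,0]$. By (F1), $X$ is then up or down on $[1-s,0]$; say it is up.

The variable $y=X-u$ solves $\dot y=-y+s\phi(X)$, so $y(0)\ge s-1$. As long as $|u|\le s-\log s-1$, the inequalities $y\ge s-1$ and $X\ge\log s$ persist. The probability that $|u|$ exceeds this level during $[0,t]$ is at most
$$K(t+1)e^{-(s-\log s-K)^2/2\sigma^2},$$
which tends to zero uniformly for $s\ge\ell(t)+\sqrt{\ell(t)}$. ∎

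## Appendix C: Response of a slow unit

**Lemma 2.** *For large $s$ and $h\ge1/L_s$, we have $M_s(h)\le s^Kh$.*

The idea is that a small input matters only if it decides the last switch. Pushing the field slightly further makes the time of that switch identifiable, so the probabilities of the possible times can be summed.

*Proof.* We may assume $h\le s^{-3}$. Let
$$R=\lceil s^3\rceil,\qquad x_1=X^-(\cdot\,;\eta-h),\qquad x_2=X^+(\cdot\,;\eta+h).$$
By symmetry, $2M_s(h)=\langle\phi(x_2(0))-\phi(x_1(0))\rangle$.

Call $[a,a+R]$, with $a$ an integer, a *meeting* if $x_1$ is up or $x_2$ is down on it. Call an integer cell $[j,j+1]$ *loud* if $|\eta|>s/4$ somewhere in it.

*Step 1: exceptional events.* Outside an event of probability at most $h$:

1. there is a meeting in $[-L_s,0]$;
2. every interval of length $2s^4$ in $[-2L_s,0]$ meets at most $K_2$ loud cells.

The first statement follows from (B3) and (F1). For the second, fix $j$, and then $D$ with $jw(D)\le1$. If $K_2$ is large, a violation produces $j$ cells at mutual distance at least $D$ in which $\eta$ exceeds $s/4$ with a common sign. Borell's inequality for the sum of the $j$ values bounds this by $e^{-cjs^2}$. There are at most $KL_ss^{4j}$ choices of cells, so a large fixed $j$ suffices.

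Let $[a,a+R]$ be the last meeting in $[-L_s,0]$. If $a\ge-s^5$, then (F2) gives
$$X^-(0;\eta-4h\psi_{s^5})\le x_1(0)\le x_2(0)\le X^+(0;\eta+4h\psi_{s^5}).$$
By the shift formula, this case contributes at most $Khs^{5/2}$.

It remains to bound the probability that $a<-s^5$. By symmetry, assume that $x_2$ is down on the last meeting.

*Step 2: a nearly critical switch.* There is an integer $b\in[a+2R,a+s^4]$ such that $[b-R,b+R+1]$ contains no loud cell. Since no meeting follows, (F1) gives $x_1(b)<1$ and $x_2(b)>-1$. Put $Y(\zeta)=x^{a,-}(b;\zeta)$. We claim that
$$Y(\eta-h)<1\le Y(\eta+3h).\tag{C1}$$

The first inequality holds because $Y(\eta-h)\le x_1(b)$. By (F2), $Y(\eta+2h)\ge x_2(b)>-1$. If $Y(\eta+3h)<1$, the solutions with shifts $2h$ and $3h$ would both stay in $(-1,1)$ on $[b-R,b]$, by (F1). Their difference would then reach $h(e^R-1)>2$, a contradiction.

Let $\mathcal A$ consist of the loud cells in $[a,b]$ together with $[a-1,a]$ and $[b-1,b]$. Let $\mathcal E$ be the event just described, with prescribed $(a,b,\mathcal A)$. For each $a$ there are at most $s^K$ choices of $(b,\mathcal A)$.

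*Step 3: a local push dominates a constant one.* Let $\psi$ be the sum of the translates of $2\psi_2$ centered on the cells of $\mathcal A$. Then $0\le\psi\le K$ and $\|\psi\|_*\le K$. Also $\psi\ge1$ within distance one of these cells.

Let $\eta\in\mathcal E$ and let $\zeta$ be within 1 of $\eta$. The derivative of $Y(\zeta)$ with respect to $\zeta(t)$ is $G(t)=\exp\int_t^bf'(x)$, where we read $f'=-1$ before time $a$. Since $f'\ge-1$, we have $G(t)\le e\int_{t-1}^tG$.

Consider a gap $[\alpha,\alpha']$ between cells of $\mathcal A$. By (F1), the solution first stays in $(-1,1)$, then spends at most one time unit in transit, and is then up or down. Any of these stages may be empty. Consequently
$$\int_\alpha^{\alpha'}G\le(1+e)G(\alpha)+2G(\alpha').$$
Also $\int_{-\infty}^aG=G(a)$. Summing gives $\int\psi G\ge\theta\int G$ for an absolute constant $0<\theta<1$.

Put $\lambda_0=s^{-2}$. Interpolating between the two inputs below, we obtain
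$$Y(\eta+h'+\lambda\psi)\ge Y(\eta+h'+\theta\lambda)\qquad(|h'|\le\lambda_0,\ 0\le\lambda\le2\lambda_0).\tag{C2}$$

*Step 4: disjoint translates.* By (C1) and (C2), $\mathcal E$ and $\mathcal E+\lambda\psi$ are disjoint whenever $4h/\theta\le\lambda\le\lambda_0$. So we can choose at least $\theta\lambda_0/4h$ disjoint translates $\mathcal E+\lambda\psi$ with $\lambda\in[\lambda_0,2\lambda_0]$. By the shift formula, each has probability at least $c[\Pr(\mathcal E)-e^{-cs^4}]$.

Let $\iota(\zeta)$ be the largest integer $t$ such that $x^{t,-}(\cdot\,;\zeta)$ is up on some integer interval of length $R$ inside $[t,0]$. Take $\eta\in\mathcal E$, $\lambda\in[\lambda_0,2\lambda_0]$ and $\zeta=\eta+\lambda\psi-\theta\lambda_0/2$.

By (C1) and (C2), $Y(\zeta)\ge1$. Hence $\iota(\zeta)\ge a$, by (F1).

After time $b+R$, both $\psi$ and $u[\psi]$ are at most $\theta/8$ for large $s$. There $\zeta\le\eta-h$ and $u[\zeta]\le u-h$. So $x^{t,-}(\cdot\,;\zeta)\le x_1$ for $t\ge b+R$. As no meeting follows, $\iota(\zeta)<b+R$.

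All the translates therefore lie in the event
$$\mathcal B_a=\{a\le\iota(\eta-\theta\lambda_0/2)\le a+2s^4\},$$
and
$$\Pr(\mathcal E)\le Ks^2h\Pr(\mathcal B_a)+e^{-cs^4}.$$
Finally, $\sum_a\Pr(\mathcal B_a)\le2s^4+1$ and $L_s\le e^{Ks^2}$. Summing over $(a,b,\mathcal A)$ proves the lemma. ∎

**Proof of Proposition 2.** We first show that $\chi_s^{L_s}\le K_s$. For $s$ bounded above this is immediate, since $L_s$ and $f'$ are bounded above.

For large $s$, take $T=2L_s$. By (4) and Proposition 1,
$$\chi_s^{L_s}\le2\langle F_s(0)W_T\rangle+K_s .$$
The function $h\mapsto\langle\phi(X^+(0;\eta+h\psi_T))\rangle$ vanishes at zero and has slope $\langle F_s(0)W_T\rangle$ there. By the shift formula, its second derivative is bounded by $2\|W_T\|^2\le KL_s$. It is at most $M_s(h)$ for $h\ge0$. Lemma 2 with $h=1/L_s$ thus bounds the slope by $K_s$.

Next let $L_s\le L\le L'$ with $V(L')\ge V(L)/2$. Put $q=V(L)/V(0)$ and $T=2L'q^{-m}$. Then $V(T)\ge cq^{m+1}$, and Proposition 1 gives
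$$|\langle(F_s^L-F_s^{L'})W_T\rangle|\le\big(2p_s(L)/V(T)\big)^{1/2}\le K_sq^m .$$
By (4),
$$|\chi_s^L-\chi_s^{L'}|\le K_sq^m+\tfrac12q^{2m}\max(\chi_s^L,\chi_s^{L'}).$$
Iterate over successive halvings of $V$. The errors form geometric series. This gives first $\sup_{L\ge L_s}\chi_s^L\le K_s$, and then convergence at the stated rate. ∎

## Appendix D: Correlations at long lags

We prove Proposition 4. The functional $F_s^L$ is odd and increasing, so positive correlation gives $C_s\ge0$.

Define $L_\kappa$ by $V(L_\kappa)=\kappa^{1/m}$, and let $L=\max(L_s,L_\kappa)\le\delta t/2$. By Proposition 1, replacing $F_s$ by $F_s^L$ changes $C_s(t)$ by at most $K_s\kappa^2$.

The functional $F_s^L$ depends on the block $\xi_0=(u(-L),\eta|_{[-L,0]})$. Let $\xi_t$ be its translate by $t$. For large $t$, all covariances between these two blocks lie between $(\kappa_--Ke^{-\delta t/2})_+$ and $\kappa$.

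**A rank-one comparison.** Let $T\ge2L$, $\nu=\|W_T\|^2$ and $Z=W_T/\sqrt\nu$. Put $\alpha=1-2L^2/T^2$. By (3), all block coordinates of $\psi_T$ lie in $[\alpha,1]$.

For $0\le\rho\le1$, couple two copies of $\eta$ so that their variables $Z$ have correlation $\rho$ and their orthogonal parts are independent. Their cross-covariance is $\rho\,\psi_T\otimes\psi_T/\nu$.

Let $U(Z)$ be the conditional mean of $F_s^L$ given $Z$. It is odd and increasing. Let $U_j$ be its orthonormal Hermite coefficients. Under the coupling, the two outputs have covariance
$$S(\rho)=\sum_{j\text{ odd}}\rho^jU_j^2,\qquad \rho U_1^2\le S(\rho)\le\rho U_1^2+\rho^3 .$$
By (4), $\alpha\chi_s^L\le\sqrt\nu\,U_1\le\chi_s^L$. Provided $\rho_+:=\kappa\nu/\alpha^2\le1$, the comparison principle gives
$$S\big(\nu(\kappa_--Ke^{-\delta t/2})_+\big)\le\langle F_s^L(\xi_0)F_s^L(\xi_t)\rangle\le S(\rho_+).\tag{D1}$$

**Units with $L_s\le L_\kappa$.** Take $T=L\kappa^{-1/m}$. Then $\alpha\to1$ and $\nu\le\kappa^{-2/m}$, so $\rho_+^3=o(\kappa)$. Now (D1) and Proposition 2 give (5). They also give $C_s(t)\le K_s\kappa$, which implies (6).

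**Units with $L_s>L_\kappa$.** Here $s$ is large. Take $T=2L_s$, so that $\nu\le2/V(L_s)$.

Suppose first that $\rho_+\le1$. Since $|U|$ increases with $|Z|$, we have $U_1\ge\langle|U|\rangle\langle|Z|\rangle$. Therefore
$$S(\rho_+)\le\rho_+\langle|U|\rangle\le K\kappa\sqrt\nu\,\chi_s^L,$$
which gives (6).

Suppose next that $\rho_+>1$. Then $\kappa\ge cV(L_s)\ge c/L_s$. Apply (A1) with $n=2$, $h=s^2\sqrt\kappa$ and $\Xi=[1+\phi(x^{-L,-}(0))]/2$. With Lemma 2, this yields
$$C_s(t)\le3M_s(2h)+12e^{-s^4/2}+4p_s(L)\le K_s\sqrt\kappa\le K_s\kappa V(L_s)^{-1/2}.\qquad∎$$

## Appendix E: Existence of chaotic states

We prove Theorem 2. We impose decay by a cutoff, find a fixed point, and show that the cutoff is inactive there.

**The modified map.** Choose $c_0,c_1>0$, with $c_0<1$, such that $g^2\langle\phi'(u)\rangle^2\ge1+2c_1$ whenever $\sigma^2\le g^2c_0$. This is possible because $g>1$.

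For large $T_0$, let $\mathcal K$ be the set of even positive-definite functions $C$ with Lipschitz constant at most $2g+3$ and
$$0\le C\le1,\qquad C(0)\ge c_0,\qquad C(t)\le\log^{-2}t\quad(t\ge T_0).$$
It is convex and compact, and $g^2\mathcal K$ lies in a class $\mathcal R$.

Let $\Psi=\int C_s\,dP$ be the output covariance produced by the field covariance $g^2C$, and assume $\int|s|\,dP\le1$. Define
$$\mathcal T_P(C)(t)=e^{-\vartheta t^2}(\Psi(t)+\alpha),\qquad \alpha=(c_0-\Psi(0))_+,$$
$$\vartheta=\sup_{t\ge T_0}t^{-2}\log_+\big[(\Psi(t)+\alpha)\log^2t\big]\le2T_0^{-2}\log\log T_0 .$$
The function $\Psi$ is nonnegative, positive definite and $(2g+2)$-Lipschitz. So $\mathcal T_P$ maps $\mathcal K$ into itself.

By Propositions 1 and 2, $C_s(t)$ and $\chi_s$ are locally uniform limits of continuous functions of $(s,C)$. Hence $\mathcal T_P(C)$ is continuous in $C$ and under weak convergence of $P$. Schauder's theorem gives a fixed point. A fixed point with $\alpha=\vartheta=0$ is a chaotic state.

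**Fixed points for $P=\delta_0$.** We adapt the energy argument of [7]. The covariance $\Delta>0$ of $u$ tends to zero and satisfies
$$\Delta''=\Delta-g^2e^{-\vartheta t^2}(\Gamma(\Delta)+\alpha).$$
Here $\Gamma(z)=\sum_{j\text{ odd}}a_jz^j$ is the covariance of the outputs when the inputs have variance $\sigma^2$ and covariance $z$. The $a_j$ are nonnegative, $a_1=\chi_0^2$, and $\Gamma$ is not linear. Thus $\Gamma(z)/z$ increases strictly, and $z\Gamma(z)>2\int_0^z\Gamma$ for $0<z\le\sigma^2$.

If $C(0)=c_0$ and $T_0$ is large, then $\Delta''\le-c_1\Delta$ on an interval longer than $\pi/\sqrt{c_1}$. This contradicts $\Delta>0$. Hence $C(0)>c_0$ and $\alpha=0$.

The energy
$$\tfrac12\Delta'^2-\tfrac12\Delta^2+g^2e^{-\vartheta t^2}\int_0^\Delta\Gamma$$
is nonincreasing for $t\ge0$. It is nonnegative, because $\Delta\to0$. It follows that $\Delta''<0$ at every critical point, so $\Delta$ decreases on $[0,\infty)$.

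Let $T_0\to\infty$. Any locally uniform limit $\Delta_*$ is positive and nonincreasing on $[0,\infty)$, and it solves the equation with $\vartheta=0$ and nonnegative energy. Its limit $z$ at infinity satisfies $z=g^2\Gamma(z)$ and $g^2\int_0^z\Gamma\ge z^2/2$. Thus $z=0$. Also $g^2a_1<1$, since otherwise $\Delta_*$ would be positive and strictly concave on the whole line.

By compactness and monotonicity, there are $T_1$ and $\lambda<1$ such that every fixed point with $T_0$ large obeys $g^2\Gamma(\Delta)\le\lambda\Delta$ on $[T_1,\infty)$. There $\Delta''\ge(1-\lambda)\Delta$ and $g^2C\le\Delta$, so $C$ decays exponentially, uniformly in $T_0$.

We can therefore fix $T_0$ such that every fixed point for $P=\delta_0$ satisfies
$$C(0)>c_0,\qquad g^2\chi_0^2\le\lambda,\qquad C(t)\le\tfrac12\log^{-2}t\quad(t\ge T_0).\tag{E1}$$

**Small $\epsilon$.** As $\epsilon\to0$, fixed points for $P_\epsilon$ accumulate only at fixed points for $\delta_0$. Hence $\alpha=0$ for small $\epsilon$.

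Suppose that $\vartheta>0$ along a sequence $\epsilon\to0$. Pass to a subsequence on which the fixed points converge. The supremum defining $\vartheta$ is attained at some $t=t_\epsilon$, where
$$C(t)=\log^{-2}t\le\Psi(t).$$
By (E1), $t_\epsilon\to\infty$. We apply Proposition 4 with $\delta=1/2$, $m=10$ and $\kappa=(1+o(1))g^2\log^{-2}t$. Fix a large $s_1$ and split $\Psi(t)$ into four parts.

1. Units with $|s|\le s_1$ contribute at most $(\lambda+o(1))\log^{-2}t$, by (5), (E1) and continuity of $\chi_s$.
2. Units with $s<-s_1$ contribute $o(\kappa)$, by (6) and (H0).
3. Units with $L_s>t/\log t$ have total mass $O(\log^{-3}t)$, by the sixth moment of $Q$.
4. For the remaining units, $\vartheta t^2\le2\log\log t$ implies that the cutoff is at least $1/2$ on $[0,L_s]$. Proposition 3 then gives $V(L_s)\ge c\bar P_\epsilon(1.1s)$. By (6), these units contribute at most
$$\kappa\int_{s>s_1}K_s\,\bar P_\epsilon(1.1s)^{-1/2}\,dP_\epsilon .$$

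By (H1), $\bar Q(1.1s)\ge\bar Q(s)^{3/2}$ for large $s$. So $K_s\bar Q(1.1s)^{-1/2}$ is $Q$-integrable. For the scaled family, the last integral is bounded by a vanishing tail of this integral. For the mixture, it is $O(\sqrt\epsilon)$. The fourth part is therefore $o(\kappa)$.

Altogether $\Psi(t)\le(\lambda+o(1))\log^{-2}t$, a contradiction. Thus $\vartheta=0$ for all small $\epsilon$. ∎
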